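# Kernel Query By Committee: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilad-Bachrach, Navot and Tishby showed that the vote of the *Query By Committee* (QBC) algorithm can be simulated from inner products alone, at a cost that does not depend on the input dimension. Their proof decomposes the version space into congruent pieces and then invokes a general algorithm for sampling convex bodies. We give a proof that needs neither step. We rescale the instances, add Gaussian noise to the constraints, and analyze a two-line Gibbs sampler by a direct coupling. The only subroutine is linear programming, and a few lines of calculus replace even that if a term logarithmic in the margin is allowed.

## 1 Introduction

An active learner chooses which instances to have labeled. The QBC algorithm [18] makes this choice by consulting random hypotheses that agree with the labels seen so far. Under an information gain condition, it needs exponentially fewer labels than a passive learner [8]. Its computational cost lies in drawing those hypotheses.

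For linear separators, Bachrach, Fine and Shamir [4] reduced this task to sampling a convex body in the input space. Gilad-Bachrach, Navot and Tishby [9] removed the dependence on the input dimension, which made kernels available. Their proof has two parts. First, two lemmas on a partition of the version space reduce the dimension to at most $k+1$, where $k$ is the number of labels. Second, the algorithm of Kannan, Lovász and Simonovits [12] samples the reduced body. Most of the difficulty is in the second part, which rests on isoperimetric inequalities, conductance bounds and iterated rounding.

In this paper we prove the theorem of [9] directly. The first part becomes a short remark about Gaussian vectors. The second is replaced by three short lemmas, with no appeal to any theorem on sampling, mixing or isoperimetry.

## 2 The Committee Vote and Earlier Sampling Methods

Given labeled instances $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $1\le i\le k$, the *version space* is

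$$V=\{w\in\mathbb R^d:\ \|w\|=1,\ \ y_i\,w\cdot x_i>0\ \text{ for all } i\}.$$

It is assumed to be nonempty and carries the uniform distribution. Algorithm 1 shows how QBC uses it.

> **Algorithm 1** One round of QBC [18]
>
> 1. On seeing an instance $x$, draw $h_1,h_2$ independently from $V$.
> 2. If $h_1\cdot x$ and $h_2\cdot x$ differ in sign, ask for the label of $x$ and update $V$.

The earlier kernel implementations of step 1 with polynomial guarantees that we know of delegate it to a general sampler: that of [12] in [9], and hit-and-run in the sequel [10]. Such samplers require an inscribed and a circumscribed ball, and their cost depends on the ratio of the radii. This remains true of recent polytope samplers [11]. The ratio cannot be bounded in terms of $k$, so the argument of [9] leaves implicit a dependence on the margin. We prove the bound as stated there, without that dependence.

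Several of our ingredients are known.

- Replacing the sphere by a Gaussian vector is standard in Gaussian process classification [17].
- The Markov chain is that of Albert and Chib [1]. Its contraction under the quantile coupling is used in [5, 16].
- Souris, Bhattacharya and Pati [19] soften linear constraints, with a logistic link, in order to run a similar chain.
- The passage from contraction to total variation is "privacy amplification by iteration" [7], applied to sampling by Altschuler and Talwar [2].

The closest mixing bound is that of Ascolani and Zanella [3]. It grows with the largest eigenvalue of the Gram matrix, which is unbounded in our setting. What we add is that one rescaling of the instances controls both the bias of the chain (Lemma 2) and the time it needs to converge.

## 3 A Direct Method for Sampling the Version Space

We charge one step for an inner product of instances, an arithmetic operation on reals, a comparison, a square root, or a standard normal draw. We may assume $k\ge1$ and $0<\epsilon\le 1/2$.

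**Theorem 1** ([9]) *Given $k$ labeled instances, a further instance $x$ and an accuracy $\epsilon$, a randomized algorithm can produce $h\in V$ satisfying*

$$\bigl|\Pr\nolimits_h[h\cdot x>0]-\Pr\nolimits_{w\in V}[w\cdot x>0]\bigr|<\epsilon \tag{1}$$

*in time $(k/\epsilon)^{O(1)}$. It accesses the instances only through their inner products, and outputs $h$ as a linear combination of them.*

We use one external algorithm, in Lemma 1 only. It is due to OpenAI [15], and we quote it from the preprint [14, Theorem 1]: *a linear program with arbitrary real coefficients, $p$ constraints and $q$ variables can be solved exactly in $O(qp^2+p^{50})$ operations.* Remark 1 shows how to do without it.

We first remove the input dimension. Put $a_i=y_ix_i$, and let $g$ be a standard Gaussian vector in $\mathbb R^d$. Its direction is uniform, so

$$\Pr\nolimits_{w\in V}[w\cdot x>0]=\Pr[\,g\cdot x>0\mid a_i\cdot g>0\text{ for all }i\,]. \tag{2}$$

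Projecting $g$ onto $S=\operatorname{span}\{x,x_1,\dots,x_k\}$ changes none of these inner products and gives a standard Gaussian vector in $S$. So (2) holds with $g$ standard Gaussian in $S$. This replaces both lemmas of [9].

The Gram–Schmidt process identifies $S$ with $\mathbb R^n$, where $1\le n\le k+1$. It takes $O(k^3)$ steps, uses only inner products, and expresses the basis in terms of the instances. From now on we work in $\mathbb R^n$, with the following notation:

- $A$ is the $k\times n$ matrix with rows $a_i$, and $m=n+k$.
- $C=\{w: Aw>0\}$. Inequalities between vectors are coordinatewise.
- $g\in\mathbb R^n$ and $\xi\in\mathbb R^k$ are independent standard Gaussian vectors.
- $\mu$ is the law of $g$ given $Ag>0$, and $\pi$ is the law of $g$ given $Ag+\xi>0$.
- $\mathrm{TV}$ is the total variation distance, the largest difference in the probability of an event.

By (2), our target is $\mu$. Multiplying the $a_i$ by positive numbers changes neither $C$ nor $\mu$, and the first lemma uses this freedom.

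**Lemma 1** *Given $L>0$, in $k^{O(1)}$ steps one can rescale the $a_i$ by positive factors and find a unit vector $c$ such that, for every $i$:*

1. *$0<a_i\cdot w\le L\|w\|$ for all $w\in C$.*
2. *$a_i\cdot c\ge L/m^2$.*

**Proof:** Let $w_i$ maximize $a_i\cdot w$ subject to $Aw\ge0$ and $\|w\|_\infty\le1$. The maximum is positive because $C\neq\emptyset$. Rescale $a_i$ so that it equals $L$.

1) For $w\in C$ we have $a_i\cdot w\le L\|w\|_\infty\le L\|w\|$.

2) The sum $s=\sum_jw_j$ satisfies $a_i\cdot s\ge L$ and $\|s\|\le k\sqrt n\le m^2$. Take $c=s/\|s\|$. □

From now on $A$ and $\pi$ refer to the rescaled vectors. Property 2 makes the noise $\xi$ harmless.

**Lemma 2** $\mathrm{TV}(\mu,\pi)\le 2m^3/L$.

**Proof:** Put $\theta=m^2/L$, and define two cones in $\mathbb R^m$ by

$$E_\pm=\{(g,\xi):\ g\pm\theta\|\xi\|c\in C\}.$$

Since $\theta\, a_i\cdot c\ge1$ and $|\xi_i|\le\|\xi\|$, each of the events $\{Ag>0\}$ and $\{Ag+\xi>0\}$ contains $E_-$ and is contained in $E_+$. Conditioning on either event therefore gives a density of at least $1/\Pr[E_+]$ on $E_-$, relative to the Gaussian measure. Hence

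$$\mathrm{TV}(\mu,\pi)\le1-\Pr[E_-]/\Pr[E_+].$$

The shear $(g,\xi)\mapsto(g+2\theta\|\xi\|c,\ \xi)$ maps $E_+$ onto $E_-$, preserves volume, and increases norms by a factor of at most $1+2\theta$. The Gaussian measure of a cone is the fraction of the unit ball that it occupies. So $\Pr[E_+]\le(1+2\theta)^m\Pr[E_-]$, and the distance is at most $1-(1+2\theta)^{-m}\le2m\theta$. □

The noise makes $\pi$ easy to sample. Put $z=Ag+\xi$. Given $z>0$, the pair $(g,z)$ has density proportional to

$$\exp\bigl(-\tfrac12\|w\|^2-\tfrac12\|z-Aw\|^2\bigr),\qquad w\in\mathbb R^n,\ z>0.$$

With $H=I+A^\top A$, drawing from its two conditional distributions means:

- **(a)** Given $w$, draw each $z_i$ independently from $\mathcal N(a_i\cdot w,1)$ conditioned to be positive.
- **(b)** Given $z$, draw $w$ from $\mathcal N(H^{-1}A^\top z,\ H^{-1})$.

Let $P$ be the Markov kernel on $w$ that performs (a) and then (b). Both preserve the joint law, so $\pi P=\pi$. We write $\delta_wP^N$ for the law after $N$ steps from $w$.

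**Lemma 3** *If $D^2=\|w\|^2+\|Aw\|^2$ with $D\ge 0$, then $\mathrm{TV}(\delta_wP^N,\delta_0P^N)\le D/(2\sqrt N)$.*

**Proof:** We first write a step of $P$ as a random 1-Lipschitz map followed by Gaussian noise. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u\in(0,1)$ and $b\in\mathbb R$, define $s<b$ by $\Phi(s)=u\Phi(b)$, and put $\tau_u(b)=b-s$. For uniform $u$, the law of $\tau_u(b)$ is $\mathcal N(b,1)$ conditioned to be positive. The function

$$\rho(b)=\Phi(b)/\varphi(b)=\int_0^\infty e^{bt-t^2/2}\,dt$$

is increasing, so $ds/db=\rho(s)/\rho(b)\in(0,1)$. Thus $\tau_u$ is 1-Lipschitz.

Factor $H=R^\top R$ and put $B=AR^{-1}$. Then $\|Rw\|=D$, and $\|B\|\le1$ because $A^\top A\preceq H$. In the coordinates $v=Rw$, the chain is

$$v_{t+1}=F_t(v_t)+g_t,\qquad F_t(v)=B^\top\bigl(\tau_{u_{t,i}}((Bv)_i)\bigr)_{i\le k},$$

where the $u_{t,i}$ are uniform, the $g_t$ are standard Gaussian, and all are independent. Each $F_t$ is 1-Lipschitz. By averaging, it suffices to prove the bound with the $u_{t,i}$ fixed.

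Start this chain at $v_0=Rw$. Start a second sequence at $v'_0=0$ and steer it toward the first: for $0\le t<N$, put

$$v'_{t+1}=F_t(v'_t)+g'_t,\qquad g'_t=g_t+e_t,\qquad e_t=\frac{F_t(v_t)-F_t(v'_t)}{N-t}.$$

Then $v_{t+1}-v'_{t+1}=(N-t-1)e_t$. Hence $v'_N=v_N$, and $\|e_{N-1}\|\le\dots\le\|e_0\|\le D/N$.

So the recursion from $0$ ends at $v_N$ when driven by $(g'_t)$, while it is the ordinary chain from $0$ when driven by $(g_t)$. It remains to bound the distance between the laws of these two noise sequences.

The vector $e_t$ is a function of $g_0,\dots,g_{t-1}$, which determine and are determined by $g'_0,\dots,g'_{t-1}$. Given its past, $g'_t$ therefore has law $\mathcal N(e_t,I)$. By the chain rule, the relative entropy of $(g'_t)$ with respect to $(g_t)$ is

$$\mathrm{KL}=\tfrac12\sum_t\mathbb E\|e_t\|^2\le D^2/(2N).$$

Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ finishes the proof. □

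**Proof (Theorem 1):** Run Algorithm 2 below, with $L=16m^3/\epsilon$ and $N=\lceil(2mL/\epsilon)^2\rceil$.

Conditioning a standard Gaussian vector on a cone does not change the law of its length, so $\mathbb E_\mu\|w\|^2=n$. Property 1 of Lemma 1 then gives

$$\mathbb E_\mu\bigl[\|w\|^2+\|Aw\|^2\bigr]\le(1+kL^2)\,n\le m^2L^2.$$

Average Lemma 3 over $w\sim\mu$, and use Lemma 2 and $\pi P=\pi$:

$$
\begin{aligned}
\mathrm{TV}(\delta_0P^N,\mu)&\le \mathrm{TV}(\delta_0P^N,\mu P^N)+\mathrm{TV}(\mu P^N,\pi P^N)+\mathrm{TV}(\pi,\mu)\\
&\le\frac{mL}{2\sqrt N}+\frac{4m^3}{L}\le\frac\epsilon2 .
\end{aligned}
$$

The output always lies in $V$. If the final $w$ had law $\mu$, the output would give exactly the right probability, by (2). So the error in (1) is at most $\epsilon/2$.

For the running time, note that $N=O(k^8/\epsilon^4)$. After one Cholesky factorization of $H$, each step of the chain costs $O(k^2)$ operations and $k$ truncated normal draws. These are made by the usual rejection method [6]. To draw a standard normal conditioned to exceed $b$:

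- If $b\le1$, draw normals until one exceeds $b$.
- If $b>1$, draw independent standard exponentials $X,Y$ (each is half a sum of two squared normals) until $Y>X^2/(2b^2)$, and return $b+X/b$. The accepted value $t=X/b$ has density proportional to $e^{-bt-t^2/2}$, as required.

Each trial succeeds with probability greater than $1/7$. To get a worst-case bound, stop and return $c$ if the total number of trials exceeds $28kN/\epsilon$. By Markov's inequality this adds at most $\epsilon/4$ to the error, so (1) holds. □

> **Algorithm 2** Drawing a committee member
>
> 1. Compute orthonormal coordinates on $S$ from the inner products.
> 2. Rescale the vectors $y_ix_i$ and find $c$, as in Lemma 1.
> 3. Starting from $w=0$, perform (a) and (b) $N$ times.
> 4. Return $w/\|w\|$ if $Aw>0$, and $c$ otherwise.

The proof is complete. Two remarks explain the role of linear programming in it.

**Remark 1 (a version with no subroutine).** Let $\gamma=\max_{w\in V}\min_i y_i\,w\cdot x_i/\|x_i\|$ be the margin. Lemma 1 can be proved directly at a cost of $k^{O(1)}(1+\ln(1/\gamma))$ steps. This is the kind of dependence that the use of [12] in [9] already incurs. The method is Newton's iteration for diagonal scaling, in the spirit of Khachiyan and Kalantari [13].

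Start with all $\|a_i\|=1$. Let $K=AA^\top$ and $\eta=(I+K)^{-1}(I-K)\mathbf 1$, so that $\|\eta\|\le\sqrt k$. While $\|\eta\|>1/2$, replace each $a_i$ by $(1+t\eta_i)a_i$, where $t=1/(2k)$, and recompute. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, each round changes

$$\Psi=\tfrac12\Bigl\|\sum_ia_i\Bigr\|^2-\sum_i\ln\|a_i\|$$

by at most

$$t\,\eta^\top(K-I)\mathbf 1+t^2\eta^\top(I+K)\eta=-t(1-t)\,\eta^\top(I+K)\eta\le-\frac1{16k}.$$

Initially $\Psi\le k^2/2$. Also $\|\sum_i a_i\|\ge\gamma\sum_i\|a_i\|$, so always $\Psi\ge\sum_i(\gamma^2\|a_i\|^2/2-\ln\|a_i\|)\ge k\ln\gamma$. Hence there are at most $8k^3+16k^2\ln(1/\gamma)$ rounds.

At the end, $p=A^\top(\mathbf 1+\eta)$ satisfies $Ap=\mathbf 1-\eta\ge\frac12\mathbf 1$ and $\|p\|^2=k-\|\eta\|^2\le k$. For $w\in C$ we get $a_i\cdot w\le2\,p\cdot w\le2\sqrt k\,\|w\|$. Multiply all the $a_i$ by $L/(2\sqrt k)$ and take $c=p/\|p\|$. Both properties follow, since $4k\le m^2$.

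**Remark 2 (the margin-free bound implies a linear programming algorithm).** Let $M$ be an integer matrix with $r$ rows and entries at most $U\ge1$ in absolute value. Let $\nu$ be the value of the matrix game $M$. By Cramer's rule, either $\nu\le0$ or $\nu\ge\beta$, where $\beta=((r+1)U)^{-(r+1)}$. In the space of triples $(p,q,t)$ with $\sum p_i=\sum q_j=:\sigma$, consider the version space defined by

$$p>0,\qquad q>0,\qquad M^\top p>t\mathbf 1,\qquad Mq<(t+\beta\sigma)\mathbf 1 .$$

It is nonempty: take nearly optimal positive strategies and $t=\nu-\beta/2$, and normalize. Each of its points satisfies $t<\sigma\nu<t+\beta\sigma$, so $t>0$ exactly when $\nu>0$.

Thus any algorithm satisfying Theorem 1 decides, with bounded error, whether the system $M^\top p>0$, $p\ge0$ is solvable, in a number of steps polynomial in the dimensions alone. Every proof of the margin-free bound must therefore contain or cite a result of the type of [14, 15].

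## 4 Summary and Further Study

The kernel QBC theorem follows from a Gaussian projection and three elementary facts. A rescaling balances the constraints, a shear shows that noise then barely changes the distribution, and the resulting chain is a 1-Lipschitz map plus Gaussian noise. The geometry of the data affects the time bound only through the deterministic rescaling.

We have made no attempt to optimize the exponents, and they are far from practical. It would be interesting to find the true convergence rate of Algorithm 2, and to know whether an equally short argument gives a running time polynomial in $\log(1/\epsilon)$.

## References

[1] J. H. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.*, 88:669–679, 1993.

[2] J. M. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. arXiv:2210.08448, 2022.

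[3] F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343, 2025.

[4] R. Bachrach, S. Fine, and E. Shamir. Query by committee, linear separation and random walks. *Theoretical Computer Science*, 284(1), 2002.

[5] S. Chen, J. Dick, and A. B. Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. *Annals of Statistics*, 39(2), 2011.

[6] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[7] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

[8] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

[9] R. Gilad-Bachrach, A. Navot, and N. Tishby. Kernel query by committee (KQBC). Technical report, The Hebrew University, 2003.

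[10] R. Gilad-Bachrach, A. Navot, and N. Tishby. Query by committee made real. In *NIPS*, 2005.

[11] A. Gu, B. Shi, K. Tian, and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.

[12] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*, 11:1–50, 1997.

[13] L. Khachiyan and B. Kalantari. Diagonal matrix scaling and linear programming. *SIAM J. Optimization*, 2(4), 1992.

[14] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[15] OpenAI. Preprint on strongly polynomial linear programming, 2026. Cited through [14].

[16] Q. Qin and J. P. Hobert. Wasserstein-based methods for convergence complexity analysis of MCMC with applications. arXiv:1810.08826, 2018.

[17] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

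[18] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *COLT*, pages 287–294, 1992.

[19] A. Souris, A. Bhattacharya, and D. Pati. The soft multivariate truncated normal distribution with applications to Bayesian constrained estimation. arXiv:1807.09155, 2018.
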